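# Three Moments of the Intersection Profile Can Freeze a Hypergraph Configuration Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph configuration models fix the node degrees and edge dimensions, and therefore the first moment of the edge intersection profile. They can be sampled by reshuffling two edges at a time. We ask how many further moments a sampler of this kind can preserve. For a large fixed degree and dimension, we construct regular uniform hypergraphs with arbitrarily many edges for which three moments are too many. Every move that preserves them and replaces less than a constant fraction of the edges returns an isomorphic hypergraph, although almost no admissible hypergraph is isomorphic to the original. The obstruction persists when the moments may vary by a small constant relative error. In contrast, moves of bounded size connect the space with two moments fixed, provided that degrees and dimensions are bounded and the butterfly count is suitably below one quarter of a natural upper bound. The construction rests on a rigidity theorem for hypergraphs derived from Bruhat–Tits buildings.

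---

A null model is useful only if one can sample from it. Chodrow [1] defined stub- and vertex-labeled configuration models of hypergraphs, and proved that their state space is connected by *pairwise reshuffles*, each of which replaces two edges. The same paper introduced the *intersection profile*, the distribution of the overlap of two random edges, and found data sets whose profiles are far from those of either null.

It is natural to respond by adding the profile, or a few of its moments, to the quantities held fixed. One could then test whether edge overlaps account for other features of the data. Pairwise reshuffles need not connect the smaller space. When degrees and dimensions are bounded, however, one might hope that reshuffling a bounded number of edges will do.

Our main result is that this fails by the largest possible order. For every sufficiently large prime $q$ and infinitely many $m$, we construct a hypergraph with $m$ edges, all degrees $q^2+q+1$, and all dimensions $2(q^2+q+1)$. A chain started there that preserves three moments must replace more than $m/\sqrt q$ edges in a single step in order to do anything but rename nodes. For the same hypergraphs, bounded moves suffice if only two moments are preserved.

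### Outline

Section 1 reviews related work, and Section 2 defines the constrained spaces. Section 3 proves the connectivity result for two moments (Theorem 1). Section 4 gives the construction and the lower bound for three moments (Theorem 2). Section 5 discusses limitations and open questions.

## 1. Swaps, Butterflies, and Buildings

With labeled edges and no additional constraint, the reshuffle chain is the two-row heat-bath chain on binary matrices. Fu, Qin, and Wang [2] showed that its spectral gap is at least $\binom m2^{-1}$ for all margins.

Additional constraints can disconnect the space. Tabourier, Roth, and Cointet [3] proposed switching several edges at once as a remedy, and Nishimura [4] gave disconnected examples for triangle constraints on graphs. Nakajima, Shudo, and Masuda [5] use rewiring to match the local clustering of a hypergraph approximately.

The closest earlier result is due to Preti, De Francisci Morales, and Riondato [6]. They fix the degrees of a bipartite graph and its number of *butterflies*, or 4-cycles, which amounts to fixing two moments of the profile. They prove that no universal move size connects all such spaces, and leave open what size suffices. Their lower bound is of order the square root of the number of incidences, and the maximum degree of their examples exceeds it. Their examples therefore do not exclude a move size that depends only on the maximum degree. Theorem 1 shows that such a size exists for two moments in a wide range of butterfly counts. Theorem 2 shows that with one more moment the required size can be linear, at constant degree.

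Our construction uses finite quotients of buildings, as in the theory of Ramanujan complexes [7]. The idea that expansion forces finite structures to be rigid is familiar from property (T); see Becker and Lubotzky [8]. De la Salle and Tessera [9] study graphs that are locally isomorphic to a building. In those settings the competing structure is assumed to carry a group action or to have the correct neighborhoods. Here it shares only its degrees, dimensions, and two further integers with the original. Our use of a minimal counterexample and of "heavy" vertices is inspired by the isoperimetric arguments of Kaufman, Kazhdan, and Lubotzky [10].

## 2. Moment-Constrained Configuration Models

A hypergraph is a multiset of $m$ nonempty subsets, called edges, of a set of labeled nodes. Let $\mathcal H_{\mathbf d,\mathbf k}$ be the set of hypergraphs with positive degrees $\mathbf d$ and edge dimensions (sizes) $\mathbf k$. The vertex-labeled model is uniform on this set. The stub-labeled model weights a hypergraph inversely to the product of the factorials of its edge multiplicities.

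We often pass to the bipartite incidence graph. Its *vertices* are the nodes and the edges, and it has $M=\sum_v d_v=\sum_e k_e$ *incidences*.

**Definition 1 (Fibers).** For $H\in\mathcal H_{\mathbf d,\mathbf k}$, let
$$T_s(H)=\sum_{\{e,f\}}|e\cap f|^s,$$
summed over all $\binom m2$ pairs of edges. The *fiber* $\mathcal F_s(H)$ consists of the hypergraphs in $\mathcal H_{\mathbf d,\mathbf k}$ that agree with $H$ in $T_1,\dots,T_s$.

**Definition 2 (Moves).** A *move of size* $\ell$ replaces at most $\ell$ edges by others, in any way that preserves $\mathbf d$ and $\mathbf k$.

The $s$th moment of the intersection profile is $T_s/\binom m2$. Since $T_1=\sum_v\binom{d_v}2$, we have $\mathcal F_1(H)=\mathcal H_{\mathbf d,\mathbf k}$. Chodrow's theorem says that moves of size two connect $\mathcal F_1(H)$.

The number of butterflies is $B=(T_2-T_1)/2$. An incidence $(e,v)$ lies in at most $(d_v-1)(k_e-1)$ of them. Sort the $M$ node stubs by the degree of their node, $d^{(1)}\le\dots\le d^{(M)}$, and sort the edge stubs likewise. The rearrangement inequality gives
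$$B\le B^*:=\frac14\sum_{i=1}^M(d^{(i)}-1)(k^{(i)}-1).$$

Call a pair of edges *bad* if its intersection has size other than $0$ or $2$, and let $Z$ count the bad pairs. Summing $j(j-2)^2$ over the intersection sizes $j$ gives
$$Z\le T_3-4T_2+4T_1, \tag{1}$$
and the two sides vanish together. Thus, if $H$ has no bad pairs, $\mathcal F_3(H)$ is exactly the set of hypergraphs in $\mathcal H_{\mathbf d,\mathbf k}$ with no bad pairs. All of them have the same profile.

## 3. Sampling with Two Moments

We begin with a switching argument of a standard type. Fix $K\geq 1$ and put $C=7K^4$.

**Lemma 1 (Completion).** Let the vertices of a bipartite graph $G$ have target degrees in $\{1,\dots,K\}$, summing to $M\ge C$ on each side, and suppose no degree exceeds its target. Then all targets can be met by adding incidences and deleting at most $C$ incidences of $G$, without creating a butterfly. If $G$ has at most $M-C$ incidences, none of them need be deleted.

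*Proof.* While some deficient edge and deficient node are at distance greater than three, join them. When this stops, either all targets are met or every deficient node is within distance three of a fixed deficient edge. At most $2K^4$ incidences are therefore missing.

Now take a deficient edge $e$ and a deficient node $v$. Choose an incidence $(f,w)$ with $f$ at distance greater than three from $v$, and $w$ at distance greater than three from $e$. At least $5K^4$ incidences are present and at most $4K^4$ are excluded, so one exists. Replace $(f,w)$ by $(f,v)$ and $(e,w)$. The distance conditions rule out a butterfly containing just one new incidence, and a butterfly containing both would need $(f,w)$. Repeat until all targets are met.

If $G$ began at least $C$ incidences short, then at least $5K^4$ added incidences are present throughout the second phase, and $(f,w)$ can be chosen among them. ∎

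**Theorem 1.** For every $K$ and every $0<\kappa<1/4$ there is a constant $Q$ with the following property. If all degrees and dimensions of $H$ are at most $K$ and $B(H)\le\kappa B^*-Q$, then moves of size $Q$ connect $\mathcal F_2(H)$.

*Proof.* Write $b=B(H)$ and $L=CK^2$. Deleting $C$ incidences destroys at most $L$ butterflies. Choose an integer $N$ with $K^4+C+L\le(1-4\kappa)N$. Below, "bounded" means bounded in terms of $K$ and $\kappa$.

*Cells.* A *block* of shape $(d,k)$ consists of $k$ nodes of degree $d$ and $d$ edges of dimension $k$. Joined completely, it has $\beta=dk(d-1)(k-1)/4$ butterflies. A *cell* consists of $N$ blocks of one shape.

Let $M_{dk}$ count the indices $i$ with $(d^{(i)},k^{(i)})=(d,k)$. There are enough vertices to form $\lfloor M_{dk}/(Ndk)\rfloor$ cells of each shape, all disjoint, and boundedly many vertices are left over. If there are no cells, then $m$ is bounded and one move suffices. Otherwise merge the leftover vertices with one cell, called *spare*, and call the other cells *ordinary*. Every cell has equal degree sums, at least $C$, on its two sides.

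Give ordinary cell $i$ the *capacity* $c_i=(N-K^4-C)\beta_i$. Every integer $0\le x\le c_i$ is the butterfly count of some realization of the degrees within that cell. If $\beta_i=0$, apply Lemma 1 to the empty graph. Otherwise write $x=u\beta_i+w$ with $0\le w<\beta_i\le K^4$. Join $u$ blocks completely and place one butterfly in each of $w$ further blocks. At least $C$ blocks remain empty, so Lemma 1 completes the cell without deletions. Fix one such realization for each $i$ and each *load* $x$, and one butterfly-free realization of the spare cell.

The sum of $N\beta_i$ over ordinary cells differs from $B^*$ by a bounded amount. For large $Q$, therefore,
$$\sum_{i:\,\beta_i>0}(c_i-L)\ \ge\ 4\kappa\sum_iN\beta_i\ \ge\ 4b. \tag{2}$$

*Isolating cells.* Start from any element of the fiber. Suppose that some ordinary cells are already disconnected from everything else and carry their fixed realizations, with loads $x_i$. Let $s=\sum(c_i-x_i)$ be their unused capacity. Let $G$ be the rest of the incidence graph, so that $B(G)=b-\sum x_i$.

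To isolate another ordinary cell $j$, delete its vertices from $G$ and complete what remains by Lemma 1. The lemma applies because the spare cell remains. This creates no butterfly and destroys at most $h_j+L$, where $h_j$ counts the butterflies of $G$ that meet cell $j$. If the loss is at most $c_j+s$, we restore it exactly by loading cell $j$ and raising other loads. The loss is bounded, so the whole operation is one bounded move within the fiber.

Suppose that cells with $\beta_j>0$ remain, and that each has $h_j+L>c_j+s$. A butterfly meets at most four cells, so summing over these cells gives
$$4B(G)>\sum_{i:\,\beta_i>0}(c_i-L)-\bigl(b-B(G)\bigr).$$
This contradicts (2), since $B(G)\le b$. Hence all cells with $\beta_j>0$ can be isolated. After that, (2) gives $s\ge B(G)$, so every further loss can be absorbed. We isolate the remaining ordinary cells and give the spare cell its fixed realization.

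The result is determined by a vector of loads with sum $b$. Any two such vectors are connected by transfers of one unit between cells, and each transfer is a bounded move. ∎

## 4. Sampling with Three Moments

Throughout this section $q$ is a large prime, and
$$d=q^2+q+1,\qquad k=2d,\qquad \delta=q^{-1/2}.$$
Constants in $O(\cdot)$ are absolute unless they carry a subscript.

### 4.1. The Construction

Let $\mathcal B$ be the Bruhat–Tits building of $\mathrm{PGL}_3$ over the Laurent series field with residue field $\mathbb F_q$. We use the following standard facts [7, 11, 12].

* $\mathcal B$ is a two-dimensional clique complex. Its vertices have colors $0,1,2$, and each triangle has one vertex of each color. The link of each vertex is the incidence graph of a projective plane of order $q$. This graph has $k$ vertices and eigenvalues $\pm(q+1)$, each simple, and $\pm\sqrt q$.
* With unit equilateral triangles, $\mathcal B$ is a CAT(0) space. Geodesics are unique, local geodesics are geodesics, and the angles of a geodesic triangle are at most those of the Euclidean triangle with the same side lengths. The angle at a vertex is the distance in its link, with arcs of length $\pi/3$, truncated at $\pi$.
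* Any two vertices lie in an isometric copy of the three-colored triangular tiling of the plane. In particular, distinct nonadjacent vertices satisfy $|uw|\ge\sqrt3$, and $|uw|\ge2$ if their colors differ.

The Cartwright–Steger lattice acts simply transitively on the vertices and has a color-preserving normal subgroup of index three [7, Section 4]. It is finitely generated and linear, hence residually finite by Mal'cev's theorem. For any $R$, it therefore has a color-preserving normal subgroup $\Gamma$ of finite index whose nontrivial elements move every vertex more than $R$ steps.

Take $R\ge10k$ and let $X=\Gamma\backslash\mathcal B$. Every ball of radius $2k$ in $X$ lifts isomorphically to $\mathcal B$, and we make such lifts without comment.

**Definition 3.** The hypergraph $H$ has the vertices of $X$ of colors $1$ and $2$ as its nodes. Each vertex of color $0$ is an edge, consisting of its neighbors.

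If $H$ has $m$ edges, then it has $2m$ nodes and $M=km$ incidences. All degrees equal $d$ and all dimensions equal $k$. Letting $R$ grow gives infinitely many values of $m$. We call two nodes *adjacent* if they are adjacent in $X$.

**Lemma 2.** The hypergraph $H$ has the following properties, for any $\theta>0$.

(a) Two edges share zero or two nodes, and in the latter case the nodes are adjacent. Two adjacent nodes lie in exactly $q+1$ common edges. Two nodes of the same color lie in at most one common edge and are adjacent to at most one common node.

(b) If $v\notin e$, then at most $q+1$ edges through $v$ meet $e$.

(c) Let $S$ be a set of at most $d$ edges, at most $\theta d$ of which pass through any one node. Then at most $2\theta d^2$ pairs in $S$ intersect.

(d) Let $W$ be a set of at most $k$ nodes, at most $\theta k$ of which lie in any one edge. Then $O((\theta+\delta)^{1/3}d^2)$ edges contain two or more nodes of $W$.

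*Proof.* (a) Let distinct vertices $u,w$ of the same color have a common neighbor $y$. They have a unique common neighbor $z$ in the link of $y$. The triangles $uyz$ and $wyz$ form a rhombus. Its long diagonal is a local geodesic, and hence is the geodesic from $u$ to $w$. So $|uw|=\sqrt3$, and the midpoint of this geodesic determines $\{y,z\}$. Thus $y$ and $z$ are the only common neighbors. Together with the fact that every side of a triangle lies in $q+1$ triangles, this proves (a).

The remaining parts use two observations about a vertex $u$ and a point $o\ne u$.

(i) If $w\ne u$ and $|ow|\le|ou|$, then $\angle_u(o,w)<\pi/2$. This follows by Euclidean comparison.

(ii) If $u$ is a node, at most $q+1$ edges $g\ni u$ have $\angle_u(o,g)<2\pi/3$. Indeed, the direction of $o$ lies on an arc of the link, one end of which is a node, and $g$ must neighbor that node in the link.

(b) If $g\ni v$ meets $e$, then $|eg|=\sqrt3<2\le|ev|$. Apply (i) and (ii) with $u=v$ and $o=e$.

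For (c) and (d), split $S$ or $W$ into the connected classes of the relation of having a common neighbor in $X$. Each class, with its neighbors, lifts to $\mathcal B$. Order the class by increasing distance from a point $o$ that is not a vertex.

(c) Let $u\in S$, and let the direction of $o$ at $u$ lie on the arc $\{x,y\}$. Suppose an earlier edge $w$ meets $u$. The direction of $w$ is the midpoint of the arc joining the two nodes of $u\cap w$. If that arc had no end in common with $\{x,y\}$, the angle would be at least $\pi/3+\pi/6$, contrary to (i). So $w$ contains $x$ or $y$, and $u$ meets at most $2\theta d$ earlier edges.

(d) Suppose $g$ contains nonadjacent $u,w\in W$, with $w$ earlier. Since $|ug|=|gw|=1$ and $|uw|\ge\sqrt3$, we have $\angle_u(w,g)\le\pi/6$. By (i) and (ii), there are at most $(q+1)k$ such edges $g$ in all. The other edges to be counted number at most $(q+1)A$, where $A$ is the number of adjacent pairs in $W$.

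We bound $A$ by counting walks $w_0w_1w_2w_3$ in the graph induced by $X$ on $W$. By (a), any $s$ nodes carry at most $s^2$ walks of length two. Hence at most $2k^2$ walks of length three backtrack. For any other walk, let $c$ be the unique edge containing $w_0,w_1,w_2$, and let $c'$ be the unique edge containing $w_1,w_2,w_3$.

If $c\ne c'$, the four triangles
$$w_0w_1c,\qquad w_1cw_2,\qquad w_1w_2c',\qquad w_2c'w_3$$
unfold to a parallelogram. Its diagonal from $w_0$ to $w_3$ is a local geodesic, whose midpoint is the midpoint of $w_1w_2$. The ends therefore determine the walk, and there are at most $k^2$ such walks.

If $c=c'$, the walk lies in $W\cap c$, whose size $s_c$ is then at least four. Let $J$ be the adjacency matrix of this part of the link of $c$. The spectrum of the link bounds the top eigenvalue of $J$ by $(q+1)s_c/k+\sqrt q$. The number of walks in $W\cap c$ is therefore
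$$\mathbf 1^{\mathsf T}J^3\mathbf 1\le\bigl(\theta(q+1)+\sqrt q\bigr)\|J\mathbf 1\|^2\le\bigl(\theta(q+1)+\sqrt q\bigr)s_c^2 .$$
The set $W\cap c$ contains at least $s_c^2/4$ ordered pairs of distinct nodes of equal color, and each such pair lies in only one edge. So $\sum s_c^2\le4k^2$, summed over $c$ with $s_c\ge4$.

In total there are $O((\theta+\delta)qk^2)$ walks. The Blakley–Roy inequality [13] says that a graph on $n$ vertices with average degree $\bar d$ has at least $n\bar d^{\,3}$ walks of length three. Here this is at least $(2A)^3/k^2$. Thus $A=O((\theta+\delta)^{1/3}q^3)$, which proves (d). ∎

**Lemma 3.** Choose a triangle of $X$ uniformly at random.

(a) Condition on its vertex of one color. If $f$ and $g$ are functions of the second and third vertices respectively, then $|\mathrm{Cov}(f,g)|\le\delta\sqrt{\mathrm{Var} f\,\mathrm{Var}\, g}$. The conditional mean of $f$ given the third vertex has variance at most $\delta^2\,\mathrm{Var} f$.

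(b) Let $p\le\delta$. If $f$ and $g$ are $[0,1]$-valued functions of the vertices of two different colors, each with mean at most $2p$, then $\mathbb E fg=O(\delta p)$.

*Proof.* Part (a) holds because the normalized incidence matrix of the plane has second singular value $\lambda=\sqrt q/(q+1)\le\delta$.

For (b), we use Oppenheim's theorem [14, Theorem 1.4]. If a connected pure two-dimensional complex has connected links with second normalized eigenvalue at most $\lambda<1/2$, then its 1-skeleton, weighted by triangle counts, has second eigenvalue at most $\lambda/(1-\lambda)$. Here the weights are constant and the bound is at most $2\delta$. Apply it to the function equal to $f$, $g$, and $0$ on the three color classes. This gives
$$\tfrac13\mathbb Efg\le(4p/3)^2+2\delta(4p/3)=O(\delta p).\qquad∎$$

### 4.2. Rigidity

Let $H'$ have the same degrees and dimensions as $H$. Let $t(H')$ be the least number of incidences of $H$ missing from $H'$, over all bijections identifying nodes with nodes and edges with edges. Then $t(H')=0$ exactly when $H'$ is isomorphic to $H$. A move of size $\ell$ changes $t$ by at most $k\ell$.

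**Proposition 1 (Rigidity).** For all sufficiently large $q$, if $t(H')\le\delta M$, then $t(H')\le q^5Z(H')$.

The proof first shows that a perturbation with few bad pairs must consist almost entirely of vertices that have lost nearly all their neighbors. It then shows that such vertices could only have traded places, which an optimal identification excludes.

*Proof.* Fix an optimal identification. Write $t=t(H')$, $Z=Z(H')$, and $p=t/M\le\delta$. Suppose for a contradiction that $t>q^5Z$. Then $t>0$ and
$$k^2Z=O(t/q). \tag{3}$$

Let $N(x)$ and $N'(x)$ be the neighborhoods of a vertex $x$ in the incidence graphs of $H$ and $H'$. Both have size $\deg x$. Let $D$ be the set of the $t$ removed incidences. Call an incidence of $H'$ *old* if it belongs to $H$, and *new* otherwise. Put
$$\rho(x)=\frac{|N(x)\setminus N'(x)|}{\deg x}=\frac{|N'(x)\setminus N(x)|}{\deg x}.$$
The *volume* of a set of vertices is the sum of their degrees.

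A *square* is a pair of edges meeting in exactly two nodes, together with those nodes and the four incidences. In either hypergraph an incidence lies in at most $d-1$ squares, since the second edge determines the square. The hypergraph $H$ has $T_1/2=M(d-1)/4$ squares. Since $T_1$ is the same for $H'$, that hypergraph has at least $M(d-1)/4-kZ/2$ squares. A square of $H$ is *broken* if it contains a removed incidence.

**Step 1: Counting broken squares.** Let $(e,y,z)$ be a uniform triangle of $X$, with colors $0,1,2$. Let $a$ and $b$ be the indicators of $(e,y)\in D$ and $(e,z)\in D$. Then $\mathbb E(a+b)=2p$, and
$$\rho(y)=\mathbb E[a\mid y],\qquad\rho(z)=\mathbb E[b\mid z],\qquad\rho(e)=\tfrac12\mathbb E[a+b\mid e].$$
Let $\alpha$, $\beta$, and $\gamma$ be the conditional means of $a$, $b$, and $a+b-ab$ given $(y,z)$. Lemma 3(a) and the AM–GM inequality give
$$\mathbb E\,ab\le\mathbb E\rho(e)^2+\delta p,\qquad \|\alpha-\rho(y)\|_2,\ \|\beta-\rho(z)\|_2\le\delta\sqrt{2p}. \tag{4}$$
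Since $0\le\gamma\le\alpha+\beta$, it follows from (4) and Lemma 3(b) that
$$\mathbb E\gamma^2\le\mathbb E\rho(y)^2+\mathbb E\rho(z)^2+O(\delta p).$$

The squares of $H$ with nodes $y,z$ correspond to the pairs among the $q+1$ edges containing both. At most a fraction $(1-\gamma)^2$ of these squares are unbroken. The overall fraction of broken squares is therefore at least
$$\mathbb E(2\gamma-\gamma^2)\ge4p-2\mathbb E\rho(e)^2-\mathbb E\rho(y)^2-\mathbb E\rho(z)^2-O(\delta p).$$
The right side equals
$$\frac2M\sum_{(e,v)\in D}\bigl(2-\rho(e)-\rho(v)\bigr)-O(\delta p).$$
Define
$$U=\sum_{(e,v)\in D}(1-\rho(e))(1-\rho(v)),\qquad U'=\sum_{(e,v)\in D}\rho(e)\rho(v).$$
Extending the second sum to all incidences of $H$ and using Lemma 3(b), we find $U'=O(\delta t)$. The identity $2-x-x'=1+(1-x)(1-x')-xx'$ now shows that the number of broken squares is at least
$$\frac{d-1}2\bigl(t+U-O(\delta t)\bigr). \tag{5}$$

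**Step 2: Counting their replacements.** Let $\sigma_i$ count the squares of $H'$ with exactly $i$ new incidences. Those with $i=0$ are unbroken squares of $H$. Hence $\sigma_1+\dots+\sigma_4$ is at least the number of broken squares minus $kZ/2$.

On the other hand, $\sum_i i\sigma_i\le(d-1)t$. If $(e,v)$ is the only new incidence of a square, then the second edge of that square contains $v$ and meets $e$ in $H$. So $\sigma_1\le(q+1)t$ by Lemma 2(b). Thus
$$2\sum_{i\ge1}\sigma_i=\sum_ii\sigma_i+\sigma_1-\sigma_3-2\sigma_4\le(d-1)t+(q+1)t-\sigma_3-2\sigma_4 .$$
Comparing with (5) and using (3), we obtain
$$U=O(\delta t),\qquad\sigma_3+\sigma_4=O(\delta dt). \tag{6}$$
For $x,x'\in[0,1]$ we have $x(1-x)\le(1-x)(1-x')+xx'$. Applying this at both ends of each removed incidence gives
$$\sum_x\deg(x)\,\rho(x)^2(1-\rho(x))\le2(U+U')=O(\delta t). \tag{7}$$

**Step 3: Heavy vertices carry many squares.** Put $\eta=\delta^{1/8}$, and call $x$ *heavy* if $\rho(x)\ge1-\eta$. Let $V$ be the volume of the heavy vertices. At most $U/\eta^2$ removed incidences have no heavy end, and $\sum_x\deg(x)\rho(x)=2t$. For large $q$, therefore,
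$$t/2\le V\le3t.$$

Say that a square of $H'$ is *anchored* at a heavy vertex $x$ if its two incidences at $x$ are new and its other two are old. Let $\Lambda(x)$ count these squares.

Each vertex $x$ lies in at most $(d-1)\deg(x)/2$ squares of $H'$. The shortfall from this bound, summed over all vertices, is at most $2kZ$. For heavy $x$, at most $\eta(d-1)\deg x$ squares use an old incidence at $x$. Every other square through $x$ is anchored there or has at least three new incidences. By (3) and (6), for large $q$,
$$\sum_{x\text{ heavy}}\Lambda(x)\ge(\tfrac12-\eta)(d-1)V-2kZ-4(\sigma_3+\sigma_4)\ge\frac{dt}5. \tag{8}$$

**Step 4: Few heavy vertices imitate another vertex.** Say that a heavy vertex $x$ *imitates* a vertex $y$ on the same side of the incidence graph if
$$|N'(x)\cap N(y)|>3\eta\deg x .$$
Then $y\ne x$. Moreover, $y$ is not heavy. If it were, $x$ and $y$ would together have at most $2\eta\deg x$ old incidences, and exchanging their names in $H'$ would improve the identification.

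We claim that the imitators have volume $O(\eta t)$. By (3), we may discard the edges that belong to a bad pair and all nodes that they contain in $H'$.

*Edges.* Let a remaining edge $x$ imitate $y$. Since $|N'(x)\cap N'(y)|\le2$, we have $\rho(y)\ge3\eta-2/k\ge\eta$. As $y$ is not heavy, (7) shows that such edges $y$ have volume $O(\delta t/\eta^3)$.

Each $y$ has fewer than $s=\lceil1/\eta\rceil$ remaining imitators. Indeed, $s$ of them would pairwise share at most two nodes, and so would cover at least $3k-s^2>k$ nodes of $N(y)$. The imitating edges thus have volume $O(\delta t/\eta^4)$.

*Nodes.* Let a remaining node $x$ imitate $y$. We treat $y$ of color $1$; the other color is symmetric. The set
$$S=(N'(x)\setminus N(x))\cap N(y)$$
has more than $2\eta d$ elements, and so contains at least $\eta^2d^2$ pairs. Each pair forms a square of $H$ that passes through $y$ and avoids $x$. In $H'$ the pair shares exactly two nodes, one of which is $x$. That square is therefore broken. Also, each pair can arise from at most two nodes $x$, so $y$ has at most $\eta^{-2}$ remaining imitators.

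Let $h(y)=\mathbb E[b\mid y]$. By a union bound, the broken fraction of the $\binom d2$ squares through $y$ is at most $2\rho(y)+2h(y)$. Hence $\rho(y)+h(y)\ge\eta^2$. By (7), the non-heavy nodes with $\rho(y)\ge\eta^2/2$ have volume $O(\delta t/\eta^5)$. By (4) and Lemma 3(b),
$$\mathbb Eh(y)^2=\mathbb E[h(y)\beta]\le\mathbb E[h(y)\rho(z)]+\|h\|_2\,\|\beta-\rho(z)\|_2=O(\delta p).$$
So the nodes with $h(y)\ge\eta^2/2$ have volume $O(\delta t/\eta^4)$. The imitating nodes thus have volume $O(\delta t/\eta^7)=O(\eta t)$, which proves the claim.

**Step 5: The contradiction.** Since $\Lambda(x)\le d\deg x$, the imitators contribute $O(\eta dt)$ to the sum in (8). For any other heavy vertex $x$, apply Lemma 2 to $N'(x)$ with $\theta=3\eta$.

If $x$ is a node, an anchored square is determined by a pair of edges in $N'(x)$ that intersect in $H$. Part (c) gives $\Lambda(x)\le6\eta d^2$.

If $x$ is an edge, an anchored square is determined by its second edge, which contains two nodes of $N'(x)$ in $H$. Part (d) gives $\Lambda(x)=O(\eta^{1/3}d^2)$.

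There are at most $3t/d$ heavy vertices, so $\sum\Lambda(x)=O(\eta^{1/3}dt)$. Since $\eta\to0$ as $q\to\infty$, this contradicts (8). ∎

### 4.3. The Lower Bound

It remains to check that the fiber contains much more than the copies of $H$.

**Lemma 4.** For fixed $q$ and large $m$, we have $|\mathcal F_3(H)|\ge m^{(d/2-1)m}e^{-O_q(m)}$.

*Proof.* Take a butterfly-free $d$-regular incidence graph with $m$ nodes and $m$ edges, and replace each node by a fixed pair of twins. The result has degrees $d$, dimensions $k$, and no bad pairs, so it lies in $\mathcal F_3(H)$.

To count these graphs, fill the first $\lfloor m/2\rfloor$ edges one incidence at a time. Each time, choose a node of degree less than $d$ at distance greater than three from the current edge. There are at least $m/2-2d^3\ge m/3$ choices. This gives at least $m^{dm/2}e^{-O_q(m)}$ distinct butterfly-free partial graphs. Lemma 1 completes each one without deletions, so the completions are distinct. Forgetting the edge labels loses a factor of at most $m!$. ∎

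**Theorem 2.** For every sufficiently large prime $q$, there are infinitely many $m$ for which some hypergraph $H$ with $m$ edges, all degrees $q^2+q+1$, and all dimensions $2(q^2+q+1)$ has the following properties.

(a) Every hypergraph reachable from $H$ within $\mathcal F_3(H)$ by moves of size $m/\sqrt q$ is isomorphic to $H$. These hypergraphs form at most a fraction $m^{-m}$ of $\mathcal F_3(H)$.

(b) Let $\mathcal A\subseteq\mathcal H_{\mathbf d,\mathbf k}$ consist of the hypergraphs whose values of $T_2$ and $T_3$ are within $m/q^4$ of those of $H$. Let $\pi$ be the stub- or vertex-labeled model conditioned on $\mathcal A$. Any chain on $\mathcal A$ that starts at $H$ and makes moves of size $m/(2\sqrt q)$ is, at all times, at total variation distance at least $1-m^{-m}$ from $\pi$.

(c) The fiber $\mathcal F_2(H)$ is connected by moves of a size depending only on $q$.

*Proof.* Take $H$ from Definition 3, with $m$ large in terms of $q$. Let $\mathcal N$ be the set of hypergraphs with $t\le\delta M/2$. An element of $\mathcal N$ is specified by a permutation of the nodes, the removed incidences, and the new ones. So
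$$|\mathcal N|\le(2m)!\,2^M(2m^2)^{\delta M/2}=m^{(2+2\delta d)m}e^{O_q(m)}.$$
By Lemma 4, $|\mathcal N|\le m^{-m}|\mathcal F_3(H)|$.

(a) A move of size $\delta m$ from a hypergraph with $t=0$ produces one with $t\le\delta M$. Within the fiber $Z=0$, so Proposition 1 gives $t=0$ again. All these hypergraphs lie in $\mathcal N$.

(b) By (1), $Z\le5m/q^4$ throughout $\mathcal A$. A move of size $\delta m/2$ from $\mathcal N$ produces a hypergraph with $t\le\delta M$. If this hypergraph lies in $\mathcal A$, Proposition 1 gives $t\le5qm\le\delta M/2$. So the chain never leaves $\mathcal N$. The elements of $\mathcal F_3(H)$ have no parallel edges, and therefore have maximal weight under either model. Hence $\pi(\mathcal N)\le|\mathcal N|/|\mathcal F_3(H)|\le m^{-m}$.

(c) We have $B(H)=M(d-1)/4=B^*/(k-1)$, so Theorem 1 applies with $\kappa=1/5$. ∎

Moves of size $m$ connect every fiber, so the order of the lower bound is optimal. Since all elements of $\mathcal F_3(H)$ have the same profile, part (a) also applies when any larger number of moments, or the entire profile, is held fixed.

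## 5. Discussion

For the hypergraphs of Theorem 2, the move size needed to connect the fiber is at most two when one moment is fixed, bounded when two are fixed, and linear in $m$ when three are fixed. The failure is consequential for hypothesis testing, where the chain is usually started at the data. In the setting of part (a), every isomorphism-invariant statistic of every sample would equal its observed value.

The results have several limitations. The degree in Theorem 2 is constant but very large, and we have not computed the threshold on $q$. The examples are highly structured, and we make no claim about typical data. The lower bound concerns chains that make small moves and stay near the prescribed moments, and it does not exclude other algorithms. Theorem 1 establishes connectivity but gives no bound on mixing time.

Two questions seem most natural. The first is whether Theorem 1 holds for all butterfly counts, which would make three the exact threshold for all bounded sequences. The second is to find the smallest degree and dimension at which moves of linear size become necessary.
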